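\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{How Large an Array Can Be Positioned Without CSI? Regret Limits for Ordered Movable Antennas with Fixed Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choi, Tae, Lee, and Hong model the positioning of $M$ movable antennas without channel state information as a nonstationary bandit with a pairwise compositional kernel. Over $T$ slots with variation budget $V$, they obtain dynamic regret $\tO(M^{5/4}T^{7/8}V^{1/8})$. We study how far this can be improved for a fixed reward norm and a fixed slack, the length of track left over by the minimum spacing. Because the antennas cannot pass one another, the information gain of $n$ observations is $O(\sqrt n\log n)$ uniformly in $M$, and we find its exact order for $n\le M^4$. For known $V\ge1$, we give a policy, not computationally efficient, with expected regret $\tO(T^{4/5}V^{1/5}+T^{3/4}(EV)^{1/4})$. Here $M$ enters only through the energy $E$ of moving the whole array across the slack. For $M\ge(T/V)^{1/5}$, with $V/T$ and $E/T$ below a constant, we prove a lower bound of order $\min\{T,\,T^{4/5}V^{1/5}+\sqrt{EVT}\}$. It is tight up to logarithms when $E\le(T/V)^{1/5}$ and when $E\ge(T/V)^{11/13}$. At a fixed positive energy price per antenna, and with $M,V=o(T)$, sublinear regret is possible if and only if $MV=o(T)$. The earlier bound needs $M^{10}V=o(T)$. Our first upper bound extends, with an arbitrarily small loss in the exponent, to the exact regularized zero-forcing sum rate of a fixed number of devices with analytic, well-conditioned channels.
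\end{abstract}

\section{Introduction}

A movable antenna (MA) array improves its channel by sliding its elements along a track~\cite{zhu}. Without channel state information (CSI), it must learn where to stand from the rates it achieves, and each trial costs time and actuation energy. Bandit formulations have been given for one antenna~\cite{single} and for a rigid array~\cite{fu}. Choi \emph{et al.}~\cite{source} treat $M$ separately actuated antennas. They place the reward in the reproducing kernel Hilbert space (RKHS) of a kernel with unary and pairwise terms, a relative of the additive kernels of~\cite{kandasamy,rolland}. They bound its information gain~\cite{srinivas} by $O(M^2\log^3n)$ and the regret of their policy by $\tO(M^{5/4}T^{7/8}V^{1/8})$. This guarantee is lost once $M$ reaches $(T/V)^{1/10}$, which raises the question of how large an array can be learned at all.

The general theory does not answer it. When movement is free and the dimension is fixed, near-optimal dynamic regret is known for squared exponential and Mat\'ern kernels~\cite{hong,iwazaki}, and stationary lower bounds are given in~\cite{scarlett,ma}. The upper bounds of~\cite{hong,iwazaki} multiply an effective dimension by the logarithm of the number of candidate actions. For an array, neither factor is negligible.

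We use a feature of the model that the bounds of~\cite{source} do not exploit: the antennas are ordered. After the mandatory spacing is subtracted, a configuration is a nondecreasing sequence in $[0,S]$, where $S$ is the \emph{slack}. The analysis of~\cite{source} treats the length of the whole track as a constant. We fix only $S$, together with the kernel parameters, the reward bounds, the noise level, and the actuator speed. A monotone sequence can vary in many ways at coarse scales, which have few dimensions, but in few ways at fine scales, which have many. Our estimator pays for the product of these two quantities one scale at a time, and that product does not grow with the scale or with $M$.

Write $v=V/T$, and let $E$ be the energy of moving all $M$ antennas across the slack. For fixed $S$ and known $V\ge1$, we prove the following.
\begin{itemize}
\item The information gain is $\Theta(\sqrt n\ln(2+\min\{n,M^4/n\}))$ for $n\le M^4$. The upper bound holds for all $n$ (Theorem~\ref{thm:gain}).
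\item An elimination policy has expected regret $\tO(v^{1/5}+(Ev)^{1/4})$ per slot. At a fixed energy price per antenna, this improves the exponents of both $M$ and $v$ in~\cite{source}. A second policy, which travels less, achieves $\tO(v^{1/13}+(Ev)^{1/2})$ (Theorem~\ref{thm:upper}). We make no claim of computational efficiency for either.
\item If $M\ge v^{-1/5}$ and both $v$ and $E/T$ are small, every policy loses $\Omega(\min\{1,v^{1/5}+(Ev)^{1/2}\})$ per slot (Theorem~\ref{thm:lower}). This settles the minimax rate up to logarithms for $E\le v^{-1/5}$ and for $E\ge v^{-11/13}$. A gap remains in between. At a fixed positive energy price and with $M,V=o(T)$, regret can be sublinear exactly when $M=o(T/V)$ (Corollary~\ref{cor}).
\item The elimination bound holds, with an arbitrarily small loss in the exponent, for the untruncated sum rate of a fixed number of devices, if the channels are analytic and uniformly well conditioned (Theorem~\ref{thm:rate}). No RKHS assumption is made there.
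\end{itemize}

Several tools are borrowed. The decay of Haar coefficients under bounded variation~\cite{donoho} and chaining~\cite{dudley} are classical. Regularized optimal design with inverse-propensity estimates comes from~\cite{kiefer,camilleri}. Restarted elimination with randomized sampling against drift follows~\cite{hong,iwazaki}, and the block structure of the statistical lower bound follows~\cite{besbes,iwazaki}. A threshold for sublinear dynamic regret under a hard movement budget in online convex optimization appears in~\cite{patel}. The main new step is a chain that fixes the \emph{finest} scale first and uses a separate design at each scale.

Section~\ref{sec:model} states the model and Section~\ref{sec:alg} the policies. Sections~\ref{sec:analysis} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclusion} lists open questions.

\emph{Notation:} $C$ and $c$ are positive constants that may change from line to line. They never depend on $M$, $n$, $T$, $V$, or $E$. At target accuracy $\eps$, $\tO(\cdot)$ hides such constants and powers of $\ln(2/\eps)$. Unmarked norms are Euclidean or RKHS norms. The oscillation of a function on a set is its maximum minus its minimum there.

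\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}

The model is that of~\cite{source}. There are $M\ge2$ antennas at positions $x_m\in[0,D]$ with $x_{m+1}-x_m\ge d$. Put $y_m=x_m-(m-1)d$ and $S=D-(M-1)d>0$. The feasible set becomes
\begin{equation}
\cC=\{\y:0\le y_1\le\dots\le y_M\le S\}.
\end{equation}
Starting from a given $\y_0$, the policy picks $\y_t\in\cC$ with $\|\y_t-\y_{t-1}\|_\infty\le\rho_{\max}$. It pays $c_{\rm e}\|\y_t-\y_{t-1}\|_1$, where $c_{\rm e}\ge0$, and observes $g_t(\y_t)+e_t$. Since $\cC$ is convex, a straight \emph{move} between any two configurations can be made in $\tau$ slots with energy at most $E$, where
\begin{equation}
\tau=\lceil S/\rho_{\max}\rceil,\qquad E=c_{\rm e}MS.
\end{equation}

The compositional kernel is
\begin{equation}
k(\y,\y')=\nu\Big[\sum_m k_{\rm u}(\delta_m)+\sum_{i<j}k_{\rm p}(\delta_i,\delta_j)\Big],
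\label{eq:kernel}
\end{equation}
with $\bm\delta=\y-\y'$, $\nu=\sigma_f^2/(M+\binom M2)$, and
\[
k_{\rm p}(\delta,\delta')=k_{\rm u}(\delta)k_{\rm u}(\delta')e^{-(\delta-\delta')^2/(2\varsigma_{\rm p}^2)}.
\]
Here $k_{\rm u}$ is a convex combination, with positive weights, of a constant, a Gaussian, and finitely many Gaussian-damped cosines~\cite[Eq.~(11)]{single}. The kernel is stationary, so passing from $\mathbf x$ to $\y$ does not change it.

\subsection{Problem Formulation}

The net reward of a trajectory is its total reward minus its energy. The dynamic regret $\cR_T$ is the largest net reward of a feasible trajectory from $\y_0$, minus that of the policy.

\begin{assumption}[Reward]\label{as:reward}
For all $t$, $\|g_t\|_{\cH_k}\le B$ and $0\le g_t\le g_{\max}$.
\end{assumption}

\begin{assumption}[Drift and noise]\label{as:noise}
The maps $g_t$ are chosen in advance, and $\sum_{t\ge2}\|g_t-g_{t-1}\|_\infty\le V$ for a known $V\in[1,T]$. The noise $e_t$ is conditionally centered and $\sigma$-sub-Gaussian.
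\end{assumption}

Let $\cR_T^\star$ be the infimum over randomized policies of the worst-case expected regret under these assumptions. The positive quantities $S,B,g_{\max},\sigma,\rho_{\max}$ and the kernel parameters are fixed. The quantities $M,T,V,c_{\rm e}$ may vary.

\section{Multiscale Kernelized Bandit}
\label{sec:alg}

\subsection{Reward Representation on an Ordered Array}

By the sum rule for kernels~\cite{aronszajn}, the members of $\cH_k$ are the functions
\begin{equation}
g(\y)=\sum_{i\le j}f_{ij}(y_i,y_j),\quad
\|g\|^2=\min\frac1\nu\sum_{i\le j}\|f_{ij}\|^2.
\label{eq:sum}
\end{equation}
Here $f_{ij}\in\cH_{k_{\rm p}}$ for $i<j$, the term $f_{ii}\in\cH_{k_{\rm u}}$ depends only on its first argument, and the minimum is over decompositions.

The spectral measures of $k_{\rm u}$ and $k_{\rm p}$ have all exponential moments. The Cauchy--Schwarz inequality and $|\omega|^p\le p!R^{-p}e^{R|\omega|}$ therefore give, for each fixed $R>0$,
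\begin{equation}
|\partial_1^p\partial_2^qf_{ij}|\le C_R\|f_{ij}\|\,p!\,q!\,R^{-p-q}.
\label{eq:analytic}
\end{equation}

Fix $R$, and cut $[0,S]$ into $s_0=\lceil8S/R\rceil$ equal cells $I_a$ with left ends $u_a$. For $p\ge0$ define
\begin{equation}
\chi_{a,p,m}(\y)=M^{-1/2}\,1\{y_m\in I_a\}\big(2(y_m-u_a)/R\big)^p.
\end{equation}
Pad the index $m$ with zeros to length $2^L$, where $L=\lceil\log_2M\rceil$, and apply the orthonormal Haar transform in $m$. Scale $0$ is the constant vector, and scale $l\ge1$ has $2^{l-1}$ wavelets. Let $\bm\chi^{p,l}$ collect the coefficients of degree $p$ and scale $l$ over all cells.

Say that a feature map $\bm\phi$ has \emph{envelope} $(\Lambda_j)$, a nondecreasing sequence of positive integers, if its coordinates split into levels $\bm\phi^{(j)}$, $j\ge0$, such that
\begin{equation}
\dim\bm\phi^{(j)}\le\Lambda_j2^j,\qquad
\sup_{\y\in\cC}\|\bm\phi^{(j)}(\y)\|_1\le\Lambda_j2^{-j/2}.
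\label{eq:envelope}
\end{equation}

\begin{lemma}[Representation]\label{lem:rep}
The block $\bm\chi^{p,l}$ has dimension at most $s_02^l$ and $\ell_1$ norm at most $2s_04^{-p}2^{-l/2}$. The map $\bm\chi$ has the constant envelope $C_1=4s_0$, and $\bm\phi=\bm\chi\otimes\bm\chi$ has envelope $C_1^2(j+1)$. Every $g\in\cH_k$ equals $\langle\bm\theta,\bm\phi\rangle$ on $\cC$ for some $\bm\theta$ with $\|\bm\theta\|\le C\|g\|$.
\end{lemma}
\begin{IEEEproof}
Because $\y$ is ordered, the sequence $m\mapsto\sqrt M\chi_{a,p,m}$ vanishes outside an interval of indices and is nondecreasing on that interval. Its total variation is thus at most $2\cdot4^{-p}$.

A wavelet of scale $l\ge1$ has support of size $2^{L-l+1}\le4M2^{-l}$. Its coefficient in $\bm\chi$ is therefore at most $2^{-l/2}$ times the oscillation of this sequence on the support. The supports at one scale are disjoint, which gives the block bound. Scale $0$ is immediate. Assigning $\bm\chi^{p,l}$ to level $p+l$ and summing over $p$ gives the envelope $C_1$. Under tensor products, dimensions and $\ell_1$ norms multiply, and $j+1$ pairs of levels add up to $j$.

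Finally, expand each $f_{ij}$ of a minimizing decomposition in a Taylor series on each pair of cells. By~\eqref{eq:analytic}, the coefficient of $\chi_{a,p,i}\chi_{a',q,j}$ is at most $CM2^{-p-q}\|f_{ij}\|$ in absolute value. Hence $\|\bm\theta\|^2\le CM^2\nu\|g\|^2\le C\|g\|^2$.
\end{IEEEproof}

\subsection{Reward Estimation by Fine-to-Coarse Chaining}
\label{subsec:chain}

Suppose that $g_t=\langle\bm\theta_t,\bm\phi\rangle$ with $\|\bm\theta_t\|\le B'$ and that~\eqref{eq:envelope} holds. We estimate reward differences on an arbitrary finite set $A\subset\cC$, to a tolerance $\Delta$, while dwelling only at points of $A$.

Given a resolution $\eta$, let $J\ge0$ be the least integer with $\sum_{j>J}\Lambda_j^22^{-j}\le\eta^2$. Put
\[
\Lambda=\Lambda_J,\qquad \xi=2\eta\sqrt{J+2},\qquad N_j=2\Lambda2^j.
\]
We take the largest $\eta\in\{\frac12,\frac14,\dots\}$ for which
\begin{equation}
\big(\sqrt2(J+1)+1\big)\xi B'\le\Delta/32.
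\label{eq:eta}
\end{equation}
For the envelope of Lemma~\ref{lem:rep} and $\eps\le\Delta\le g_{\max}$, both $\eta^{-2}$ and $2^J$ are $\tO(\Delta^{-2})$.

\emph{Links.} The level-$j$ \emph{label} of $\y$ is the vector $\bm\phi^{(j)}(\y)/q_j$ rounded toward zero, where $q_j=\eta^22^{j/2}/\Lambda$. Group the points of $A$ that have equal labels at all levels $j,\dots,J$, and let $\pi_j\y$ be a fixed representative of the group of $\y$. In particular, $\pi_{J+1}\y$ is a single point $\y^\circ$. A level-$j$ \emph{link} is a pair $(\pi_j\y,\pi_{j+1}\y)$, and its vector is
\[
\z_j(\y)=\bm\phi(\pi_j\y)-\bm\phi(\pi_{j+1}\y).
\]

\emph{Designs.} Put $\lambda_j=\xi^2/N_j$. Choose a distribution $P_j$ on the level-$j$ links that maximizes $\det(\mathbf I+\bm\Sigma_j/\lambda_j)$, where $\bm\Sigma_j=\EE_{P_j}\z\z^\tp$. Let $\mathbf W_j=\lambda_j\mathbf I+\bm\Sigma_j$.

\emph{Trials.} In trial $s$, draw $j_s$ uniformly from $\{0,\dots,J\}$ and then a link from $P_{j_s}$, with vector $\z^s$. Visit its two endpoints in uniformly random order. For each, spend $\tau$ slots moving and $\lceil2\sigma^2/\Delta^2\rceil$ slots dwelling. Let $Y_s$ be the average observation at the first member of the pair minus that at the second. After $n$ trials, set
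\begin{align}
X_{s,j}(\z)&=(J+1)\,1\{j_s=j\}\,\z^\tp\mathbf W_j^{-1}\z^s,\nonumber\\
\hat g(\y)&=\frac1n\sum_{s=1}^n\sum_{j=0}^JX_{s,j}(\z_j(\y))\,Y_s.
\label{eq:est}
\end{align}

\subsection{Selection by Restarted Elimination}

Algorithm~\ref{alg} applies this estimator to shrinking sets. It starts from a finite set $A_0$ on which every admissible reward comes within $\eps$ of its maximum. A fine grid will do, since the rewards are uniformly Lipschitz. The size of $A_0$ affects the computation but not the regret.

\begin{algorithm}[t]
\caption{Chained elimination at accuracy $\eps$}\label{alg}
\begin{algorithmic}[1]
\State $H\gets\lceil\eps/v\rceil$, \ $\Delta_\ell\gets2^{-\ell}g_{\max}$, \ $\bar\ell\gets\min\{\ell\ge0:\Delta_\ell\le\eps\}$
\For{each block of $H$ slots, stopping when it ends}
\For{$\ell=0,\dots,\bar\ell-1$}
\State Form~\eqref{eq:est} on $A_\ell$ at tolerance $\Delta_\ell$, with $n$ from Lemma~\ref{lem:est}
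\State $A_{\ell+1}\gets\{\y\in A_\ell:\hat g(\y)\ge\max_{A_\ell}\hat g-\Delta_\ell/8\}$
\EndFor
\State Move to a point of $A_{\bar\ell}$ and stay there
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A Survey with Little Travel}
\label{subsec:survey}

When $E$ is large, the moves between trials dominate the regret. A different measurement scheme then helps. Let $\eps$ be below a small constant. For $0\le b\le M$ and $(u,w)$ in the triangle $\mathcal T=\{0\le u\le w\le S\}$, let $\y^{b,u,w}$ have its first $b$ entries equal to $u$ and the rest equal to $w$. Let $\mathbf 1_{>a}$ be the indicator vector of the indices above $a$, and define
\begin{equation}
Q_g(a,b;u,w)=\frac{g(\y^{b,u,w}+\eps^2\mathbf 1_{>a})-g(\y^{b,u,w})}{\eps^2}.
\end{equation}

Let $\mathcal I\subset\{0,\dots,M\}$ contain $M$, have $O(\eps^{-2})$ elements, and come within $\eps^2M$ of every index. Let $p=\lceil C\ln(2/\eps)\rceil$ with $C$ large. Let $\mathcal N$ be a $c/p^2$-net of $\mathcal T$, with $c$ small, made of $O(p^4)$ points with $w\le S-\eps^2$.

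A \emph{survey} measures $Q_g$ on $\mathcal I^2\times\mathcal N$. For each $(u,w)$, it runs through $b\in\mathcal I$ in increasing order. For each $b$, it runs through $a\in\mathcal I$ in decreasing order and then returns to $\y^{b,u,w}$. It dwells for $\tO(\eps^{-6})$ slots at each stop, so that the largest absolute noise average has expectation at most $\eps^3$. It then chooses $\hat g$ with $\|\hat g\|\le B$ that minimizes the largest discrepancy from the measured quotients, and outputs a maximizer of $\hat g$.

\section{Regret Analysis}
\label{sec:analysis}

\subsection{Information Gain on an Ordered Array}

For a fixed ridge $\varrho>0$, let $\gamma_n$ be the maximum of $\frac12\ln\det(\mathbf I+\mathbf K/\varrho)$ over Gram matrices $\mathbf K$ of~\eqref{eq:kernel} on $n$ points of $\cC$.

All our lower bounds use the function
\begin{equation}
\varphi(u)=(u/S)\,e^{(S^2-u^2)/R_0^2}.
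\label{eq:varphi}
\end{equation}
For a large constant $R_0$, it rises from $0$ to $1$ on $[0,S]$ with $0<\varphi'\le1.005/S$, and $\varphi\otimes\varphi\in\cH_{k_{\rm p}}$. To see the last claim, expand the product defining $k_{\rm p}$. All its terms are positive semidefinite, and one is a nondegenerate Gaussian kernel on $\mathbb R^2$. The squared Fourier transform of $\varphi\otimes\varphi$ is proportional to $\omega_1^2\omega_2^2e^{-R_0^2\|\bm\omega\|^2/2}$. For large $R_0$, its ratio to that Gaussian's spectral density is integrable.

\begin{theorem}\label{thm:gain}
For fixed $S$ and all $M\ge2$ and $n\ge1$,
\[
\gamma_n\le C\sqrt n\,\ln\big(2+\min\{n,M^4/n\}\big).
\]
For $n\le M^4$, the reverse inequality holds with $c$ in place of $C$.
\end{theorem}
\begin{IEEEproof}
We compare Gram matrices through the identity $\bm\alpha^\tp\mathbf K\bm\alpha=\sup_{\|g\|\le1}(\sum_s\alpha_sg(\y_s))^2$.

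\emph{Upper bound.} By Lemma~\ref{lem:rep}, $\mathbf K$ is dominated by $C$ times the Gram matrix of $\bm\chi\otimes\bm\chi$. The gain is subadditive over blocks of features~\cite[Lemma~1]{source}. A block of dimension at most $N$ and squared norm at most $a$ contributes at most $\frac N2\ln(1+na/(\varrho N))$.

Put $i=l+l'$ and $i_0=\log_4n$. Since $\ln(1+x)\le4\min\{x,x^{1/4}\}$, the block $\bm\chi^{p,l}\otimes\bm\chi^{q,l'}$ contributes at most
\[
C2^i\ln(1+Cn16^{-p-q}4^{-i})\le C2^{-p-q}\sqrt n\,2^{-|i-i_0|/2}.
\]
There are $1+\min\{i,2L-i\}$ pairs $(l,l')$ with sum $i$. Summing over $p,q,i$ gives $C\sqrt n\,(1+\min\{i_0,(2L-i_0)_+\})$, as claimed.

\emph{Lower bound.} For bounded $n$, use $\gamma_n\ge\gamma_1=\frac12\ln(1+\sigma_f^2/\varrho)$. We may thus assume that $n$ is large and $M\ge4$. Put $m=\lfloor M/2\rfloor$ and
\[
\mathbf a=m^{-1/2}(\varphi(y_i))_{i\le m},\qquad
\mathbf b=m^{-1/2}(\varphi(y_{m+j}))_{j\le m}.
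\]
By~\eqref{eq:sum}, the function $\langle\bm\theta,\mathbf a\otimes\mathbf b\rangle$ has norm at most $C\|\bm\theta\|$. Hence $\mathbf K$ dominates $c$ times the Gram matrix of $\mathbf a\otimes\mathbf b$.

Draw $\alpha,\beta$ independently and uniformly from $\{1,\dots,m\}$. Take the feasible configuration with $\varphi(y_i)=\frac121\{i\ge\alpha\}$ and $\varphi(y_{m+j})=\frac12+\frac121\{j\ge\beta\}$, and with any remaining antenna at $S$. Then $\EE\mathbf a\mathbf a^\tp=\mathbf U^\tp\mathbf U/(2m)^2$, where $\mathbf U$ is the triangular matrix of ones. Its singular values are $1/(2\sin\frac{(2i-1)\pi}{4m+2})\ge m/(\pi i)$. For $\mathbf b$, the matrix $\mathbf U$ is perturbed by rank one, so its singular values interlace. Therefore the second-moment matrix $\bm\Sigma$ of $\mathbf a\otimes\mathbf b$ has eigenvalues $\lambda_{ij}\ge c/(ij)^2$ for $i,j\le\mu$, where $\mu=m-1\ge M/5$.

For $n$ independent draws, expansion in principal minors and the Cauchy--Binet formula give
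\[
\EE\det(\mathbf I+\mathbf K/\varrho)\ge\sum_{r\le n}\frac{n!}{(n-r)!}\,\mathsf e_r(c\bm\Sigma),
\]
where $\mathsf e_r$ is the elementary symmetric polynomial of the eigenvalues. Let $r$ count the pairs $i,j\le\mu$ with $ij\le X$, where $X=c'\sqrt n$. For small $c'$ and large $n$, we have $1\le X\le\mu^2$ and $r\le n$. Since $n!/(n-r)!\ge(n/e)^r$, the $r$th term is at least $e^r$ when $c'$ is small. Consequently,
\begin{align*}
2\gamma_n\ge r&=\sum_{i\le\mu}\min\{\mu,\lfloor X/i\rfloor\}\\
&\ge cX\ln\big(2+\min\{X,\mu^2/X\}\big).
\end{align*}
The last step holds because a summand equals $\mu$ for $i\le X/\mu$ and is at least $X/(2i)$ for $X/\mu<i\le X$.
\end{IEEEproof}

\subsection{Bounding the Estimation Error}

\begin{lemma}[Links]\label{lem:links}
There are at most $e^{s_j}$ level-$j$ links, where
\[
s_j=2\Lambda^22^{-j}\eta^{-2}\ln(2\Lambda2^J+1).
\]
Each satisfies $\z^\tp\mathbf W_j^{-1}\z\le2N_j$. Moreover, $\|\bm\phi(\y)-\bm\phi(\pi_0\y)\|\le\xi$ for all $\y\in A$.
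\end{lemma}
\begin{IEEEproof}
A level-$i$ label is an integer vector of dimension at most $\Lambda2^J$ and $\ell_1$ norm at most $\Lambda^22^{-i}\eta^{-2}$. In dimension $N$, at most $(2N+1)^s$ integer vectors have $\ell_1$ norm at most $s$. A level-$j$ link is determined by the labels at levels $i\ge j$, which gives the count.

The rounding error at level $i$ has $\ell_\infty$ norm at most $q_i$ and $\ell_1$ norm at most $\Lambda2^{-i/2}$. Its Euclidean norm is thus at most $\eta$. The levels above $J$ together also have norm at most $\eta$. This proves the last claim. It also shows that the part of a level-$j$ link vector above level $j$ has norm at most $\xi$.

The levels up to $j$ have total dimension at most $N_j$. Hence the eigenvalues of $\bm\Sigma_j$ beyond the largest $N_j$ sum to at most $\xi^2$. First-order optimality of $P_j$, in the direction of a point mass at $\z$, now gives
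\[
\z^\tp\mathbf W_j^{-1}\z\le\operatorname{tr}(\bm\Sigma_j\mathbf W_j^{-1})\le N_j+\xi^2/\lambda_j=2N_j.
\]
\end{IEEEproof}

The product $N_js_j$ does not depend on $j$ and is $\tO(\eta^{-2})$. This is what removes $M$ from the number of trials.

\begin{lemma}[Estimation]\label{lem:est}
Let $\eps\le\Delta\le g_{\max}$, and use
\begin{equation}
n=\Big\lceil C(J+1)^3\max_{j\le J}N_j\Big(s_j+\ln\frac{2(J+1)}\eps\Big)\Big\rceil
\label{eq:n}
\end{equation}
trials. Suppose that $|g_t(\y)-g_{t'}(\y')|\le2\Delta$ for all $\y,\y'\in A$ and all slots $t,t'$ of these trials. Let $\bar g$ be the average of $g_t$ over the dwell slots. With probability at least $1-\eps$,
\[
|\hat g(\y)-\bar g(\y)+\bar g(\y^\circ)|\le\Delta/16\quad\text{for all }\y\in A.
\]
For the envelope of Lemma~\ref{lem:rep}, $n=\tO(\Delta^{-2})$.
\end{lemma}
\begin{IEEEproof}
Fix a level-$j$ link vector $\z$ and write $X_s=X_{s,j}(\z)$. Let $\EE_s$ condition on everything before trial $s$. The timing of the trials is deterministic, and so is the average $\bar{\bm\theta}_s$ of $\bm\theta_t$ over the dwell slots of trial $s$. Because the visiting order is random, $Y_s$ has mean $\langle\z^s,\bar{\bm\theta}_s\rangle$ given the link. Thus
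\[
\EE_sX_sY_s=\langle\z,\bar{\bm\theta}_s\rangle-\lambda_j\z^\tp\mathbf W_j^{-1}\bar{\bm\theta}_s.
\]
By Lemma~\ref{lem:links}, the last term is at most $\sqrt{2N_j\lambda_j}\,B'=\sqrt2\,\xi B'$ in absolute value.

The same lemma gives $|X_s|\le U$ and $\EE_sX_s^2\le U$, where $U=2(J+1)N_j$. Given the level, the link, and the order, $Y_s$ is a number in $[-2\Delta,2\Delta]$ plus $\Delta$-sub-Gaussian noise. The conditional mean of $e^{|Y_s|/\Delta}$ is then at most $2e^{5/2}<25$. It follows that $\EE_s|X_sY_s|^r\le25\,r!\,U^{r-1}\Delta^r$ for $r\ge2$. Hence, for $|x|\le1/(2U\Delta)$,
\[
\EE_se^{x(X_sY_s-\EE_sX_sY_s)}\le e^{50x^2U\Delta^2}.
\]
By Chernoff's bound, the average of these martingale differences exceeds $a\Delta$ in absolute value with probability at most $2e^{-na^2/(200U)}$, for $0<a\le1$.

Take $a=1/(32(J+1))$ and a union bound over all links. By~\eqref{eq:n}, it fails with probability at most $\eps$. The vectors $\z_j(\y)$ sum to $\bm\phi(\pi_0\y)-\bm\phi(\y^\circ)$. Along this sum, the random errors total at most $\Delta/32$. By~\eqref{eq:eta}, the biases and the replacement of $\pi_0\y$ by $\y$ add at most $\Delta/32$.
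\end{IEEEproof}

\subsection{Bounding the Travel}

\begin{lemma}[Survey]\label{lem:survey}
A survey takes $\tO(\eps^{-10})$ slots and energy $\tO(E)$. Suppose the reward has total variation $V'$ during the survey. Under Assumptions~\ref{as:reward} and~\ref{as:noise}, the output is then $\tO(\eps+\eps^{-2}V')$-optimal in expectation for the reward at the start of the survey.
\end{lemma}
\begin{IEEEproof}
There are $O(p^4\eps^{-4})$ stops, which gives the duration. For each $(u,w)$, the sweep of $b$ has $\ell_1$ length at most $MS$, and each of the $O(\eps^{-2})$ sweeps of $a$ has length at most $2\eps^2M$. The total length is $O(p^4M)$, which gives the energy.

We next show that if $\|g\|\le2B$ and $|Q_g|\le\delta$ on $\mathcal I^2\times\mathcal N$, then $g$ has oscillation at most $Cp^2(\delta+\eps)$ on $\cC$. Define
\[
\Gamma(a,b;u,w)=\sum_{m>a}\partial_mg(\y^{b,u,w}).
\]
By~\eqref{eq:sum}, $\sum\|f_{ij}\|\le\sigma_f\|g\|$, so~\eqref{eq:analytic} gives $|\Gamma-Q_g|\le C\eps^2$. Changing $a$ or $b$ by at most $\eps^2M$ affects at most $\eps^2M^2$ of the terms $f_{ij}$. By Cauchy--Schwarz, it changes $\Gamma$ by at most $C\eps$. Hence $|\Gamma|\le\delta+C\eps$ on $\mathcal N$ for all $a,b$.

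Truncate the Taylor series of each $f_{ij}$ at the origin, using~\eqref{eq:analytic} with $R=4S$. This shows that $\Gamma(a,b;\cdot)$ is within $\eps$, in $C^1(\mathcal T)$, of a polynomial $P$ of degree at most $p$. Markov's inequality for convex bodies~\cite{wilhelmsen} states that $\max_{\mathcal T}\|\nabla P\|\le Cp^2\max_{\mathcal T}|P|$. By the choice of $\mathcal N$, it also implies $\max_{\mathcal T}|P|\le2\max_{\mathcal N}|P|$. Therefore
\begin{equation}
|\Gamma|+|\partial_w\Gamma|\le Cp^2(\delta+\eps)\quad\text{on }\mathcal T.
\label{eq:Gamma}
\end{equation}

Now fix $\y\in\cC$ and let $b_w=\#\{m:y_m\le w\}$. Differentiate $g$ along the path $w\mapsto(\min\{y_m,w\})_m$, and compare the derivative with $\sum_{j>b_w}\partial_jg(w,\dots,w)$. This gives
\begin{multline*}
g(\y)-g(\mathbf 0)=\int_0^S\Gamma(b_w,b_w;w,w)\,dw\\
-\int_0^S\!\!\int_0^w\sum_{i\le b_u,\ j>b_w}\partial_1\partial_2f_{ij}(u,w)\,du\,dw.
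\end{multline*}
For fixed $a\le b$,
\[
\sum_{i\le a,\ j>b}\partial_1\partial_2f_{ij}(u,w)=\partial_w\big[\Gamma(0,b;u,w)-\Gamma(a,b;u,w)\big].
\]
So~\eqref{eq:Gamma} bounds both integrands, which proves the oscillation bound.

Finally, let $g$ be the reward at the start of the survey. The measured quotients differ from $Q_g$ by at most a random $\delta$ with $\EE\delta\le2\eps+2\eps^{-2}V'$. The fitted function satisfies $|Q_{\hat g-g}|\le2\delta$. Apply the oscillation bound to $\hat g-g$.
\end{IEEEproof}

\subsection{Main Result}

\begin{theorem}\label{thm:upper}
Fix $S$. Under Assumptions~\ref{as:reward} and~\ref{as:noise}, for every $M\ge2$,
\[
\cR_T^\star\le CT\eps\ln^C(2/\eps)
\]
holds with each of the choices
\begin{align}
\eps&=\min\{1,\ v^{1/5}+(Ev)^{1/4}\},\label{eq:eps1}\\
\eps&=\min\{1,\ v^{1/13}+(Ev)^{1/2}\}.\label{eq:eps2}
\end{align}
\end{theorem}
\begin{IEEEproof}
We compare with $\sum_t\max_{\cC}g_t$, which is at least the net reward of any trajectory. If $\eps$ exceeds a small constant, staying still suffices. Otherwise we work in blocks. Let $V_b$ be the variation in block $b$, including the step into it.

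\emph{Choice~\eqref{eq:eps1}.} Run Algorithm~\ref{alg}. Fix a block, and let $g^\circ$ be its first reward map. Let $\ell^*$ be the first $\ell$ with $\Delta_\ell<8V_b$ or $\ell=\bar\ell$. We claim that, outside an event of probability $\bar\ell\eps$, every set $A_\ell$ formed with $\ell\le\ell^*$ satisfies
\[
\operatorname*{osc}_{A_\ell}g^\circ\le\Delta_\ell,\qquad
\max_{A_\ell}g^\circ\ge\max_{A_0}g^\circ-2\ell V_b.
\]
This holds for $\ell=0$. If it holds for some $\ell<\ell^*$, then Lemma~\ref{lem:est} applies to phase $\ell$. On its success event, a maximizer of $\bar g$ over $A_\ell$ survives, so the maximum of $g^\circ$ falls by at most $2V_b$. Also, $\bar g$ oscillates by at most $\Delta_\ell/4$ on the survivors, so $g^\circ$ oscillates there by at most $\Delta_\ell/4+2V_b\le\Delta_{\ell+1}$. This proves the claim.

The sets are nested. For every $\ell$, including $\ell>\ell^*$, a slot spent at a point of $A_\ell$ therefore loses at most
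\[
\eps+\Delta_\ell+(2\bar\ell+10)V_b.
\]
Phase $\ell$ has $\tO(\Delta_\ell^{-4})$ dwell slots and $\tO(\Delta_\ell^{-2})$ moves, whether or not it succeeds. Each move costs at most $\tau g_{\max}+E$. Including the failure event, the expected regret of the block is
\[
\tO\big(H\eps+HV_b+\eps^{-3}+E\eps^{-2}\big).
\]
Since $v\le\eps\le1$ and $V\ge1$, we have $\eps/v\le H\le\min\{2\eps/v,T\}$. Summing over at most $2T/H$ blocks gives
\[
\tO\big(T\eps+Tv\eps^{-4}+TvE\eps^{-3}\big)=\tO(T\eps).
\]

\emph{Choice~\eqref{eq:eps2}.} Let $n=\tO(\eps^{-10})$ be the length of a survey, and use blocks of length
\[
H=n\lceil\max\{\eps^{-2},\eps/(vn)\}\rceil.
\]
Then $H\ge\eps/v$, and $H=\tO(\eps/v)$ because $\eps^{13}\ge v$. Cut each complete block into $H/n$ intervals, and run a survey in one of them chosen uniformly at random. At all other times, move to and hold the output of the previous block's survey, or $\y_0$ in the first block.

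The expected variation during the survey of block $b$ is at most $\eps^2V_b$. By Lemma~\ref{lem:survey}, its output loses $\tO(\eps+V_b+V_{b+1})$ per slot of block $b+1$ in expectation. The first block loses at most $g_{\max}H=\tO(T\eps)$ in reward. There are at most $T/H$ surveys, each with a bounded number of additional moves. The total is
\[
\tO\big(T\eps+HV+(T/H)(n+E)\big)=\tO(T\eps),
\]
since $n/H\le\eps^2$ and $E/H\le Ev/\eps\le\eps$.
\end{IEEEproof}

\subsection{The Exact Sum Rate}

The pairwise model is an approximation of the multiuser sum rate~\cite{source}. Algorithm~\ref{alg} needs only~\eqref{eq:envelope}, and so it can do without this approximation. Let $\mathbf H$ have entries $h_{t,i}(x_m)$ for $K$ devices $i$, and put $\bm\Psi_t=\mathbf H^{\mathsf H}\mathbf H$. The precoder is $\mathbf H(\bm\Psi_t+\kappa\mathbf I)^{-1}$ with its columns normalized. Each device has transmit power $P$ and unit noise power, and $g_t=\sum_i\log_2(1+\mathrm{SINR}_i)$.

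\begin{assumption}[Channel]\label{as:channel}
$K$, $P>0$, and $\kappa\ge0$ are fixed. For known positive constants $A_h,R_h,\lambda_0$ and all $t$, $i$, and $p\ge0$, we have $|h_{t,i}^{(p)}|\le A_hp!R_h^{-p}$ on $[0,D]$ and $\bm\Psi_t\succeq\lambda_0M\mathbf I$ on $\cC$.
\end{assumption}

The derivative bound holds for any sum of plane waves with bounded total amplitude. Positioning can matter at every $M$ under this assumption. For example, if $K=1$, $h(x)=1+\frac12e^{\mathrm j2\pi x/d}$, and $S\ge d/2$, then $\Psi/M$ ranges over $[\frac14,\frac94]$.

\begin{theorem}\label{thm:rate}
Fix $S$ and $\zeta\in(0,1)$. Under Assumptions~\ref{as:noise} and~\ref{as:channel}, some policy has $\EE\cR_T\le C_\zeta T\eps^{1-\zeta}$, with $\eps$ as in~\eqref{eq:eps1} and $C_\zeta$ independent of $M,T,V,E$.
\end{theorem}
\begin{IEEEproof}
Put $s=1/M$, $\bar{\bm\Psi}=s\bm\Psi_t$, $\mathbf G=(\bar{\bm\Psi}+\kappa s\mathbf I)^{-1}$, and $\omega_i=[\mathbf G\bar{\bm\Psi}\mathbf G]_{ii}$. Then
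\[
\frac{1+\mathrm{SINR}_i}M=s+\frac{P(1-\kappa sG_{ii})^2/\omega_i}{1+P\kappa^2s\sum_{j\ne i}|G_{ij}|^2/\omega_j}.
\]
The right side is rational in $s$ and the real coordinates of $\bar{\bm\Psi}$. It is positive and has no pole on the compact set where $\lambda_0\mathbf I\preceq\bar{\bm\Psi}\preceq KA_h^2\mathbf I$ and $0\le s\le1$. Thus $g_t=K\log_2M+\Phi(\bar{\bm\Psi},s)$ with $\Phi$ analytic near that set. By Cauchy's estimates, there is a constant $C_2$ such that, at each point of the set, the order-$r$ Taylor tensor of $\Phi$ in $\bar{\bm\Psi}$ has Frobenius norm at most $C_2^{r+1}$, and the series represents $\Phi$ within radius $1/(2C_2)$. The term $K\log_2M$ cancels from all differences. We drop it and use $2C_2$ in place of $g_{\max}$.

Products $h_{t,i}^*h_{t,j}$ have $p$th derivatives at most $A_h^2p!(R_h/2)^{-p}$. Define $\bm\chi$ with $R=R_h/2$. The expansion in the proof of Lemma~\ref{lem:rep} then writes the real coordinates of $\bar{\bm\Psi}$ as $\mathbf L_t\bm\chi(\y)$, where $\|\mathbf L_t\|\le C_3$. Put $\beta=\max\{1,2C_2C_3\}$.

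Fix a small $\zeta'>0$ and a large integer $j_0$. Partition $\cC$ into pieces on which the levels $0,\dots,j_0$ of $\bm\chi$ together vary by at most $2^{-j_0/2}$ in $\ell_1$. These levels have bounded dimension and norm, so the number of pieces is bounded independently of $M$. On a piece with base point $\y'$, put $\mathbf u=\bm\chi(\y)-\bm\chi(\y')$ and merge its first levels into level $j_0$. Then $\mathbf u$ has envelope $2C_1$, has no level below $j_0$, and has norm at most $C2^{-j_0/2}$.

For large $j_0$, the Taylor series is valid on the whole piece. It expresses $\Phi$ as a linear function of $\bigoplus_{r\ge0}(\beta\mathbf u)^{\otimes r}$, with squared coefficient norm at most $C_2^2\sum_r4^{-r}$. Assign each product of levels $j_1,\dots,j_r\ge j_0$ to level $j=j_1+\dots+j_r$. Both bounds in~\eqref{eq:envelope} hold with $\Lambda_j$ replaced by
\[
\sum_r\sum_{j_1+\dots+j_r=j}(2C_1\beta)^r
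\le2^{\zeta'j}\sum_r\Big(2C_1\beta\sum_{i\ge j_0}2^{-\zeta'i}\Big)^r,
\]
which is at most $2\cdot2^{\zeta'j}$ for large $j_0$.

Take one copy of these features for each piece, set to zero outside that piece. This gives a known feature map with envelope $\lceil C_{\zeta'}2^{\zeta'j}\rceil$ and with $B'\le C_{\zeta'}$. Lemmas~\ref{lem:links} and~\ref{lem:est} apply to it, and~\eqref{eq:n} becomes $n=\tO(\Delta^{-2-O(\zeta')})$. The first part of the proof of Theorem~\ref{thm:upper} then gives regret $\tO(T\eps^{1-O(\zeta')})$. Choose $\zeta'$ small relative to $\zeta$.
\end{IEEEproof}

\section{Lower Bounds}
\label{sec:lower}

We return to Assumptions~\ref{as:reward} and~\ref{as:noise}. Two families of instances are used. The first rewards the array for opening two particular gaps between its antennas. The second rewards it for standing at one end of the slack, for periods too short to repay the journey.

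\begin{theorem}\label{thm:lower}
Fix $S$. There are $c,c_0>0$ such that, if $v\le c_0$, $E\le c_0T$, and $M\ge v^{-1/5}$, then
\[
\cR_T^\star\ge cT\min\{1,\ v^{1/5}+(Ev)^{1/2}\}.
\]
This holds for every $\y_0$, with independent $\mathcal N(0,\sigma^2)$ noise.
\end{theorem}
\begin{IEEEproof}
For a small constant $c_1$, put
\[
N=\lfloor v^{-1/5}/4\rfloor,\quad\eps=c_1/N,\quad H=\lfloor\sigma^2N^2/(4\eps^2)\rfloor.
\]
Once $c_1$ is fixed, a small $c_0$ ensures $N\ge2$ and $8\tau\le H\le T$. Note that $\eps H=\Theta(v^{-3/5})$. In both constructions, the reward is zero in any slots left over at the end.

\emph{Case 1: $E\le\eps H/8$.} Here $(Ev)^{1/2}\le Cv^{1/5}$, so it suffices to prove regret $cT\eps$. Put $w=\lfloor M/(4N)\rfloor\ge M/(8N)$. Divide the first $4Nw$ antennas into $2N$ consecutive windows of size $2w$. Let $r_\alpha(\y)$ be the mean of $\varphi(y_m)$ over the upper half of window $\alpha$, minus its mean over the lower half. The ordering gives $r_\alpha\ge0$ and $\sum_\alpha r_\alpha\le1$. For $\alpha\le N<\beta$, define $g_{\alpha\beta}=4\eps r_\alpha r_\beta$. Then
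\begin{equation}
g_{\alpha\beta}\ge0,\qquad\sum_{\alpha,\beta}g_{\alpha\beta}\le\eps\quad\text{on }\cC.
\label{eq:needle}
\end{equation}
Each $g_{\alpha\beta}$ attains $\eps$, at the configuration where $\varphi(y_m)$ jumps by $\frac12$ in the middle of windows $\alpha$ and $\beta$. It is a sum of $4w^2$ pair terms $\pm4\eps w^{-2}\varphi\otimes\varphi$. By~\eqref{eq:sum}, its norm is at most $C\eps M/w\le Cc_1$.

In each block of $H$ slots, use an independent uniform pair $(\alpha,\beta)$. The total variation is at most $\eps T/H\le Cc_1^3V$. For small $c_1$, both assumptions hold.

Condition on the history before a block. Let $\mathbb P_{\alpha\beta}$ be the law of its actions and observations under $g_{\alpha\beta}$, and $\mathbb P_0$ the law under zero reward. By~\eqref{eq:needle},
\[
\frac1{N^2}\sum_{\alpha,\beta}\mathrm{KL}(\mathbb P_0\|\mathbb P_{\alpha\beta})\le\frac{H\eps^2}{2\sigma^2N^2}\le\frac18.
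\]
By Pinsker's inequality, the average total variation distance is at most $\frac14$. Using~\eqref{eq:needle} again, the policy's expected reward in the block is at most $\eps H(N^{-2}+\frac14)\le\eps H/2$. A trajectory that moves to the maximizer nets at least $\eps(H-\tau)-E\ge3\eps H/4$. Summing over $\lfloor T/H\rfloor$ blocks gives expected regret at least $\eps T/8$.

\emph{Case 2: $E>\eps H/8$.} Here $v^{1/5}\le C(Ev)^{1/2}$, so it suffices to prove regret $cT\min\{1,(Ev)^{1/2}\}$. Define
\[
F_+(\y)=\binom M2^{-1}\sum_{i<j}\varphi(y_i)\varphi(y_j),
\]
and define $F_-$ with $S-y_m$ in place of $y_m$. Both take values in $[0,1]$, and each equals $1$ when all antennas stand at its end of the slack. Both have norm at most $C$, since $k_{\rm p}$ is stationary and even. The bound $\varphi'\le1.005/S$ gives
\[
F_++F_-\le1.005,\qquad|\partial_mF_\pm|\le3/(MS).
\]
Choose a constant $a_0>0$ such that $a_0F_\pm$ satisfy Assumption~\ref{as:reward}, and put
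\[
h=\big\lceil\max\{\sqrt{E/v},E/a_0\}\big\rceil,\qquad a=E/(3h).
\]
For small $c_0$, we have $\tau\le h\le T/200$ and $c\min\{1,\sqrt{Ev}\}\le a\le a_0$. Split time into groups of $200$ intervals of $h$ slots. In each interval, use $aF_+$ or $aF_-$ according to an independent fair sign. The total variation is at most $aT/h\le V$.

Traveling an $\ell_1$ distance $x$ during an interval raises the policy's reward, relative to staying still, by at most $3ahx/(MS)=c_{\rm e}x$. This is exactly the energy spent. The starting point is independent of the interval's sign. Hence the policy nets at most $0.5025\,ah$ per interval in expectation, or $100.5\,ah$ per group.

Compare it with the trajectory that moves, at the start of each group, to the end favored by the majority of the signs. A sum of $200$ fair signs has expected absolute value at least $10$, so the majority has expected size at least $105$. This trajectory nets at least $105\,ah-a\tau-E\ge101\,ah$ per group in expectation. The expected regret is therefore at least $\lfloor T/(200h)\rfloor\,ah/2\ge aT/800$.

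In each case, some fixed reward sequence does at least as badly as the average.
\end{IEEEproof}

\begin{corollary}\label{cor}
Fix $S$. Under the hypotheses of Theorem~\ref{thm:lower}, and up to powers of $\ln(2T/V)$, the minimax regret has order
\[
\begin{cases}
T^{4/5}V^{1/5},&\text{if }E=O((T/V)^{1/5}),\\
\min\{T,\sqrt{EVT}\},&\text{if }E\ge(T/V)^{11/13}.
\end{cases}
\]
Moreover, for fixed $c_{\rm e}>0$ and any sequences $2\le M=o(T)$ and $1\le V=o(T)$,
\[
\cR_T^\star=o(T)\iff MV=o(T).
\]
\end{corollary}
\begin{IEEEproof}
For the two rates, compare Theorem~\ref{thm:lower} with~\eqref{eq:eps1} and~\eqref{eq:eps2}. If $Mv\to0$, then~\eqref{eq:eps1} tends to zero, and so does $\eps\ln^C(2/\eps)$. Otherwise $Mv\ge c$ along a subsequence. There $M\ge v^{-1/5}$ eventually, and Theorem~\ref{thm:lower} gives linear regret.
\end{IEEEproof}

\begin{remark}[Scope]
The rate $T^{4/5}V^{1/5}$ is what the Mat\'ern formula of~\cite{iwazaki} gives in one dimension at smoothness $1/2$, although the present kernel is analytic and $M$ is arbitrarily large. Its optimality is a statement about large arrays. We do not claim it for fixed $M$ as $T/V\to\infty$. For $c_{\rm e}=0$, or for a bounded price of moving the whole array, it is the minimax rate for all $M\ge(T/V)^{1/5}$. For fixed $c_{\rm e}>0$, it is achievable for all $M=O((T/V)^{1/5})$ and is optimal at the top of that range.
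\end{remark}

\section{Conclusion}
\label{sec:conclusion}

With fixed slack, the ordering of the antennas bounds the statistical cost of CSI-free positioning independently of their number. Energy is what limits the size of a learnable array. At a fixed price per antenna, and for $M,V=o(T)$, the limit is $M=o(T/V)$. Three questions are left open: the exact rate for $(T/V)^{1/5}\ll E\ll(T/V)^{11/13}$, the sharp dependence on a growing slack, and whether these rates can be reached in polynomial time.

\begin{thebibliography}{99}
\bibitem{zhu} L. Zhu, W. Ma, and R. Zhang, ``Movable antennas for wireless communication: Opportunities and challenges,'' \emph{IEEE Commun. Mag.}, 2024.
\bibitem{single} W. Choi, Y. Tae, J. Lee, and S. Hong, ``Positioning a movable antenna without CSI: A kernelized bandit under costly movement,'' arXiv:2609.27226, 2026.
\bibitem{fu} M. Fu, W. Zhu, S. Zhang, and L. Liu, ``Antenna position optimization for extremely large-scale movable antennas via bandit learning,'' arXiv:2612.32941, 2026.
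\bibitem{source} W. Choi, Y. Tae, J. Lee, and S. Hong, ``CSI-free positioning of movable antennas for IoT networks: A compositional kernelized bandit,'' arXiv:2610.01285, 2026.
\bibitem{kandasamy} K. Kandasamy, J. Schneider, and B. P\'oczos, ``High dimensional Bayesian optimisation and bandits via additive models,'' in \emph{Proc. ICML}, 2015.
\bibitem{rolland} P. Rolland, J. Scarlett, I. Bogunovic, and V. Cevher, ``High-dimensional Bayesian optimization via additive models with overlapping groups,'' in \emph{Proc. AISTATS}, 2018.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, and M. Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{Proc. ICML}, 2010.
\bibitem{hong} K. Hong, Y. Li, and A. Tewari, ``An optimization-based algorithm for non-stationary kernel bandits without prior knowledge,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{iwazaki} S. Iwazaki and S. Takeno, ``Near-optimal algorithm for non-stationary kernelized bandits,'' arXiv:2410.16052, 2024.
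\bibitem{scarlett} J. Scarlett, I. Bogunovic, and V. Cevher, ``Lower bounds on regret for noisy Gaussian process bandit optimization,'' in \emph{Proc. COLT}, 2017.
\bibitem{ma} C. Ma and J. Scarlett, ``A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits,'' arXiv:2610.11082, 2026.
\bibitem{donoho} D. L. Donoho and I. M. Johnstone, ``Minimax estimation via wavelet shrinkage,'' \emph{Ann. Statist.}, vol. 26, 1998.
\bibitem{dudley} R. M. Dudley, ``The sizes of compact subsets of Hilbert space and continuity of Gaussian processes,'' \emph{J. Funct. Anal.}, vol. 1, 1967.
\bibitem{kiefer} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol. 12, 1960.
\bibitem{camilleri} R. Camilleri, J. Katz-Samuels, and K. Jamieson, ``High-dimensional experimental design and kernel bandits,'' arXiv:2105.05806, 2021.
\bibitem{besbes} O. Besbes, Y. Gur, and A. Zeevi, ``Stochastic multi-armed-bandit problem with non-stationary rewards,'' in \emph{Proc. NeurIPS}, 2014.
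\bibitem{patel} R. Patel, ``When is tracking affordable? A movement-budget feasibility threshold for dynamic regret,'' arXiv:2611.02812, 2026.
\bibitem{aronszajn} N. Aronszajn, ``Theory of reproducing kernels,'' \emph{Trans. Amer. Math. Soc.}, vol. 68, 1950.
\bibitem{wilhelmsen} D. R. Wilhelmsen, ``A Markov inequality in several dimensions,'' \emph{J. Approx. Theory}, vol. 11, 1974.
\end{thebibliography}

\end{document}
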